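# Continuous and Lipschitz Selections of the Argmin Mapping in Linear Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when an optimal solution of a linear semi-infinite program in $\mathbb R^n$ can be chosen as a Lipschitz function of the right hand side. The index set is a compact metric space, the data are continuous and the objective is fixed. Neither uniqueness of solutions nor lower semicontinuity is assumed. We prove that the argmin mapping has a Lipschitz local selection through a given solution as soon as it has a continuous one. Both properties are characterized by the Slater condition together with a rank condition on the supports of multipliers and a condition of Mangasarian–Fromovitz type. The infimum of the Lipschitz moduli of such selections then lies between a constant $\mu$, computed from the nominal data, and $4n^2\mu^n$ (for coefficient vectors of norm at most one). The exponent $n$ is sharp, and the lower bound is exact if Nürnberger's condition holds on a dense set of nearly active indices. As an application, if the metric projection onto a finite-dimensional subspace of $C(Q)$, with $Q$ compact metric, has a continuous selection, then it has one that is also locally Lipschitz off the subspace.

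**Keywords** Lipschitz selection · Continuous selection · Optimal set mapping · Linear semi-infinite programming · Chebyshev approximation

**Mathematics Subject Classifications** 90C34 · 90C31 · 49J53 · 54C65 · 41A50

## 1 Introduction

Our object of study is the linear semi-infinite programming problem in $\mathbb R^n$

$$\pi(b):\quad \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\quad t\in T. \tag{1}$$

Here $T$ is a compact metric space, $a\in C(T,\mathbb R^n)$ and $c\in\mathbb R^n$ are fixed, and the parameter $b$ ranges over $C(T,\mathbb R)$ with the supremum norm. The space $\mathbb R^n$ carries an arbitrary norm, with dual norm $\|\cdot\|_*$, and $\alpha:=\max_{t\in T}\|a_t\|_*$. We write $\mathcal F(b)$ and $\mathcal F^*(b)$ for the feasible and the optimal set of $\pi(b)$.

Let $\bar x\in\mathcal F^*(\bar b)$. The problem is *strongly Lipschitz stable* if its solution is unique and Lipschitz in $(c,b)$ around the nominal pair. This happens exactly when the Slater condition holds and $c$ is not a nonnegative combination of fewer than $n$ active vectors $a_t$ [6, Thm. 16]. The latter requirement is due to Nürnberger [18]. In this situation, Cánovas, Gómez-Senent and Parra [4] proved that the Lipschitz modulus of the solution is at least

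$$\sup_D\|A_D^{-1}\|, \tag{2}$$

where $D$ runs over the sets of $n$ active indices whose vectors generate $c$ conically, and $A_D$ is the matrix with those rows. They obtained equality for finite $T$, and also under a hypothesis (H) which is automatic for $n\le3$.

The stability assumption of [4] excludes every problem with several solutions. For such problems one still wants to know whether a solution can be *chosen* stably, and at what rate. A *local selection* at $(\bar b,\bar x)$ is a function $\xi$, defined on a neighborhood of $\bar b$, with $\xi(b)\in\mathcal F^*(b)$ and $\xi(\bar b)=\bar x$. We define the *selection modulus* by

$$\operatorname{sel}\mathcal F^*(\bar b,\bar x):=\inf_\xi\ \operatorname{lip}\xi(\bar b),\qquad \operatorname{lip}\xi(\bar b):=\limsup_{\substack{b,\tilde b\to\bar b\\ b\neq\tilde b}}\frac{\|\xi(b)-\xi(\tilde b)\|}{\|b-\tilde b\|_\infty},$$

the infimum being taken over all local selections. We keep $c$ fixed because continuity of a selection in $c$ forces uniqueness. Indeed, if $y$ is optimal for $c$ and $x_\eta$ is optimal for $c+\eta u$, with $\eta>0$, then $u'x_\eta\le u'y$, and $u$ is arbitrary.

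Our main result, Theorem 3, needs no assumption beyond those in Eq. 1. It states that the following are equivalent:

(a) there is a continuous local selection at $(\bar b,\bar x)$;

(b) there is a Lipschitz local selection at $(\bar b,\bar x)$;

(c) the Slater condition and conditions (R) and (M) of Section 2 hold.

Condition (R) says that supports of multipliers do not lose rank when they converge to a set of active indices. Condition (M) is of Mangasarian–Fromovitz type, and concerns the constraints outside the span of those supports. When (c) holds,

$$\mu\le\operatorname{sel}\mathcal F^*(\bar b,\bar x)\le4n^2\alpha^{n-1}\mu^n, \tag{3}$$

where $\mu$ is an extension of the quantity in Eq. 2 which involves no perturbed problem.

General selection theorems do not yield this result. Michael's theorem [17] requires lower semicontinuity, and the Steiner selection [1] requires Lipschitz behavior of the sets themselves. Both can fail under (c), as can the Aubin property (Example 3). The finiteness principle of Fefferman and Shvartsman [9] reduces the Lipschitz selection problem to finite sets of parameters, but gives no condition on the coefficients. Quantitative work following [4] measures the variation of the whole optimal set; see [5] for convex problems and [3] for finite linear programs with multiple solutions.

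The closest antecedents come from Chebyshev approximation, a special case of Eq. 1. The study of the finite-dimensional subspaces whose metric projection has a continuous selection began with Lazar, Wulbert and Morris [14], and Li [15] characterized them intrinsically. Li [16] also related continuous selections to strict approximation and the Pólya algorithm, and Fischer [11] studied continuous selections in semi-infinite optimization. For *pointwise* Lipschitz selections, where one of the two parameters is held fixed, see [2, 15]; for globally Lipschitz metric selections, see [8]. As far as we know, the implication (a)⇒(b), in which both parameters vary, is new even for general Chebyshev approximation.

Our construction uses a classical device, the lexicographic maximization of the smallest slacks. It underlies Rice's strict approximation [19] and Schmeidler's nucleolus [21], and we use it in the form of Kohlberg's balancedness criterion [13]. For finite index sets such solutions are known to be piecewise linear, hence Lipschitz [10, 13]. The point here is a Lipschitz estimate that does not depend on the number of constraints and involves only quantities that *every* continuous selection forces to be bounded.

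The paper is organized as follows. Section 2 introduces (R), (M) and $\mu$. Section 3 proves necessity and the lower bound. Section 4 contains the estimate for finite problems, and Section 5 derives the characterization from it. Section 6 gives a sufficient condition for the lower bound to be exact and shows that the exponent in Eq. 3 is sharp. Section 7 treats Chebyshev approximation, and Section 8 collects the conclusions.

## 2 Preliminaries

We denote by $Ax$ the function $t\mapsto a_t'x$, and by $A_Ux$ its restriction to $U\subset T$. We put $V_U:=\operatorname{span}\{a_t,\ t\in U\}$. Both the span and the conical convex hull of the empty set are $\{0\}$. The function $Ax-b$ is the *slack* of $x$, and an index is *active* if the slack vanishes there. A parameter $b$ is *consistent* if $\mathcal F(b)\neq\emptyset$. It satisfies the *Slater condition* if some point has everywhere positive slack.

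We call $U\subset T$ *balanced* if $c$ lies in the relative interior of $\operatorname{cone}\{a_t,\ t\in U\}$. By the proper separation theorem [20, Thm. 11.3], this is equivalent to

$$A_Uz\ge0,\quad c'z\le0\quad\Longrightarrow\quad A_Uz=0,\quad c'z=0. \tag{4}$$

A finite balanced set is called a *support*. Thus $E$ is a support if and only if $c=\sum_{t\in E}\lambda_ta_t$ with all $\lambda_t>0$. A *grid sequence* is a sequence of finite sets $S_r\subset T$ with $\max_{t\in T}d(t,S_r)\to0$.

**Lemma 1**

(a) *The union of a nonempty family of balanced sets is balanced. A set is balanced if and only if its closure is.*

(b) *Every balanced set $U$ contains a support $E$ with $V_E=V_U$ and $|E|\le n(n+1)$.*

(c) *If $U$ is open and balanced and $(S_r)$ is a grid sequence, then $S_r\cap U$ is a support with span $V_U$ for large $r$.*

*Proof* Part (a) follows from Eq. 4 and the continuity of $a$. For (b) and (c) we may assume $V_U\ne\{0\}$. Take a simplex of dimension $\dim V_U$ in $\operatorname{cone}\{a_t,\ t\in U\}$ with $c$ in its relative interior. Each vertex is a nonnegative combination of at most $n$ vectors $a_t$, and the indices used form the set $E$ in (b). If these indices are replaced by nearby points of $S_r\cap U$, the vertices move slightly within $V_U$, so $c$ stays in the relative interior. This gives (c). □

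**Lemma 2**

(a) *If $y\in\mathcal F(b)$ and a support $E$ is active at $y$, then $y\in\mathcal F^*(b)\subset y+V_E^\perp$.*

(b) *If $b$ satisfies the Slater condition, then some support is active at each point of $\mathcal F^*(b)$.*

*Proof* For $x\in\mathcal F(b)$ we have $c'(x-y)=\sum_{t\in E}\lambda_t(a_t'x-b_t)\ge0$, with equality only if $A_E(x-y)=0$. This proves (a). Part (b) is the Karush–Kuhn–Tucker (KKT) theorem; see [12] or [4, Lemma 1]. □

To make a nearly active support active, we put, for $y\in\mathcal F(b)$ and $\varepsilon\ge0$,

$$b[y,\varepsilon]:=b+\min\{\varepsilon,\ Ay-b\}.$$

This parameter is within $\varepsilon$ of $b$. The point $y$ is feasible for it, and every index whose slack was at most $\varepsilon$ becomes active.

For finite $E\subset T$ and arbitrary $U\subset T$, define

$$\kappa(E):=\sup\{d(z,V_E^\perp)\mid\|A_Ez\|_\infty\le1\},\qquad \beta(U):=\sup\{\kappa(E)\mid E\subset U\text{ is a support}\},$$

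with $\sup\emptyset=0$. If $A_E$ is a nonsingular square matrix, then $\kappa(E)=\|A_E^{-1}\|$. Since

$$|v'z|\le\|v\|_*\,d(z,V_E^\perp)\quad\text{for }v\in V_E, \tag{5}$$

we have $\alpha\kappa(E)\ge1$ whenever $V_E\neq\{0\}$.

Now fix $\bar x\in\mathcal F^*(\bar b)$, with slack $\bar s:=A\bar x-\bar b$. Let $T_\varepsilon:=\{t\mid\bar s_t\le\varepsilon\}$, so that $T_0$ is the active set, and put

$$\bar\beta:=\lim_{\varepsilon\downarrow0}\beta(T_\varepsilon).$$

The sum of the subspaces $V_E$ over all supports $E\subset T_\varepsilon$ is monotone in $\varepsilon$. Hence it equals a fixed subspace $W$ for all $\varepsilon$ in some interval $(0,\varepsilon_0]$. Under the Slater condition, Lemmas 1(a) and 2(b) show that

$$\text{for every }\varepsilon>0\text{ there is a support }E\subset T_\varepsilon\text{ with }V_E=W. \tag{6}$$

Finally, let $I:=\{t\in T\mid a_t\notin W\}$ and $T^\circ:=T_0\cap\operatorname{cl}I$, and put

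$$\gamma:=\inf\{\|z\|\mid z\in W^\perp,\ a_t'z\ge1\text{ for all }t\in T^\circ\},\qquad\mu:=\max\{\bar\beta,\gamma\},$$

with $\inf\emptyset=+\infty$. Note that $\alpha\mu\ge1$ whenever $0<\mu<\infty$.

A *KKT sequence* at $\bar x$ is a sequence of supports $E_r=\{t_1^r,\dots,t_p^r\}$, with $p$ fixed, such that $t_i^r\to t_i\in T_0$ for each $i$. Its *limit* is $E=\{t_1,\dots,t_p\}$, and $\mathcal E$ denotes the family of all these limits. Our two conditions are the following.

**(R)** *For every KKT sequence $(E_r)$ at $\bar x$, with limit $E$, one has $\dim V_{E_r}=\dim V_E$ for large $r$.*

**(M)** *There is $z\in W^\perp$ with $a_t'z>0$ for all $t\in T^\circ$.*

Since $T^\circ$ is compact, (M) means that $\gamma<\infty$.

**Lemma 3** *Condition* (R) *holds if and only if $\bar\beta<\infty$. In that case $\bar\beta=\sup_{E\in\mathcal E}\kappa(E)$.*

*Proof* Take a KKT sequence with limit $E$. Pass to a subsequence along which the subspaces $N_r:=V_{E_r}^\perp$ have constant dimension and converge to a subspace $N$. Then $N\subset V_E^\perp$, and (R) says that equality always holds.

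If $z\in V_E^\perp\setminus N$, then $A_{E_r}z\to0$ while $d(z,N_r)\to d(z,N)>0$, so $\kappa(E_r)\to\infty$.

If $N=V_E^\perp$, fix a complement $Y$ of $N$. For large $r$ it is also a complement of $N_r$, and $\kappa(E_r)$ is the supremum of $d(y,N_r)/\|A_{E_r}y\|_\infty$ over the unit sphere of $Y$. These quotients converge uniformly, so $\kappa(E_r)\to\kappa(E)$.

Each $T_\varepsilon$ with $\varepsilon>0$ contains $E_r$ for large $r$. Hence $\bar\beta=\infty$ if (R) fails, and $\bar\beta\ge\sup_{E\in\mathcal E}\kappa(E)$ if it holds.

Finally, assume (R) and $\bar\beta>0$. Choose supports $E_r\subset T_{1/r}$ with $\kappa(E_r)\to\bar\beta$. Passing to a subset with the same span does not decrease $\kappa$, so by Lemma 1(b) we may take $|E_r|\le n(n+1)$. A subsequence is then a KKT sequence, and its limit $E$ satisfies $\bar\beta=\kappa(E)<\infty$. □

The two conditions are independent.

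**Example 1** In $\mathbb R^2$ with the maximum norm, let $c=(0,1)'$ and $a_t=(t,1)'$.

(i) Let $T=[-1,1]$ and $\bar b=0$. The only solution is $\bar x=0$. Here $W=\mathbb R^2$, so (M) holds. The supports $\{-1/r,1/r\}$ converge to $\{0\}$, so (R) fails.

(ii) Let $T=\{-1\}\cup[0,1]$ and $\bar b_t=-|t|$, so that $\mathcal F^*(\bar b)=[-1,1]\times\{0\}$. Every support other than $\{0\}$ contains $-1$ and some $t>0$. Hence $\beta(T)=2$, and (R) holds at every solution. At $(1,0)'$ we have $W=\mathbb R^2$, and (M) holds. At any other solution, $W=\operatorname{span}\{c\}$ and $0\in T^\circ$, so (M) fails.

## 3 Necessary Conditions and a Lower Bound on the Selection Modulus

In the first result the selection need not pass through $\bar x$. Part (b) extends the lower bound of [4, Thm. 1].

**Proposition 1** *Let $\bar x\in\mathcal F^*(\bar b)$, and let $\xi$ be a selection of $\mathcal F^*$ defined at all consistent parameters in a neighborhood of $\bar b$.*

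(a) *If $\xi$ is continuous, then* (R) *holds at $\bar x$.*

(b) *If $\xi$ is Lipschitz with constant $L$, then $L\ge\bar\beta$.*

*Proof* (a) Suppose that (R) fails. As in the proof of Lemma 3, there are a KKT sequence $(E_r)$ with limit $E$, a subspace $N=\lim_rV_{E_r}^\perp$ and a vector $z\in V_E^\perp\setminus N$. Take $z$ so small that

$$b:=\bar b+\min\{0,Az\}$$

is interior to the given neighborhood. Both $\bar x$ and $\bar x+z$ belong to $\mathcal F(b)$, and $E$ is active at both.

Let $y$ be either of these points, and let $\varepsilon_r:=\sup_{t\in E_r}(a_t'y-b_t)$. Then $\varepsilon_r\to0$. By Lemma 2(a), $\xi(b[y,\varepsilon_r])\in y+V_{E_r}^\perp$, and continuity at $b$ gives $\xi(b)\in y+N$. Since this holds for both choices of $y$, we get $z\in N$, a contradiction.

(b) Let $\varepsilon>0$ be so small that the neighborhood contains the closed ball of radius $2\varepsilon$ about $\bar b$. Take a support $E\subset T_\varepsilon$ and $z$ with $\|A_Ez\|_\infty\le1$. Let $h:=\max\{-1,\min\{1,Az\}\}$, which agrees with $Az$ on $E$. For $\rho>0$ with $\rho\|Az\|_\infty\le\varepsilon$, put

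$$b^0:=\bar b[\bar x,\varepsilon]-\rho|Az-h|,\qquad b^1:=b^0+\rho h.$$

Both parameters are within $2\varepsilon$ of $\bar b$, and $\|b^1-b^0\|_\infty\le\rho$. Moreover, $\bar x\in\mathcal F(b^0)$ and $\bar x+\rho z\in\mathcal F(b^1)$, with $E$ active in both cases. By Lemma 2(a), $\xi(b^1)-\xi(b^0)\in\rho z+V_E^\perp$. Hence $d(z,V_E^\perp)\le L$, and so $L\ge\beta(T_\varepsilon)\ge\bar\beta$. □

**Proposition 2** *Let $\xi$ be a local selection at $(\bar b,\bar x)$ which is continuous at $\bar b$. Then $\bar b$ satisfies the Slater condition,* (M) *holds, and $\operatorname{lip}\xi(\bar b)\ge\gamma$.*

*Proof* The parameter $\bar b+\varepsilon$ is consistent for small $\varepsilon>0$, which gives the Slater condition. Take $\rho>0$ so small that every $b$ with $\|b-\bar b\|_\infty\le2\rho$ satisfies the Slater condition, lies in the domain of $\xi$, and verifies

$$\|\xi(b)-\bar x\|\le1,\qquad\alpha\|\xi(b)-\bar x\|+2\rho\le\varepsilon_0. \tag{7}$$

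For integers $k\ge1/\rho$, define

$$\psi_k(t):=\min\{1,k\,d(a_t,W)\},\qquad b^k:=\bar b[\bar x,1/k]+\rho\psi_k,\qquad w^k:=\xi(b^k)-\bar x.$$

We claim that $w^k\in W^\perp$. By Lemma 2(b), some support $E'$ is active at $\xi(b^k)$ for $b^k$. By Eq. 7, $E'\subset T_{\varepsilon_0}$. Thus $V_{E'}\subset W$, and $\psi_k$ vanishes on $E'$. It follows that $a_t'\xi(b^k)=b_t^k\le a_t'\bar x$ on $E'$, and so $c'w^k\le0$.

Next, use Eq. 6 to choose a support $E\subset T_{1/k}$ with $V_E=W$. On $E$ we have $b^k=A\bar x$, so $A_Ew^k\ge0$. Equation 4 gives $A_Ew^k=0$, proving the claim.

Feasibility of $\xi(b^k)$ gives $Aw^k\ge\rho\psi_k-\bar s$. Any cluster point $w\in W^\perp$ of the bounded sequence $(w^k)$ therefore satisfies $a_t'w\ge\rho-\bar s_t$ on $I$, and hence on $\operatorname{cl}I$. Thus $\gamma\le\|w\|/\rho<\infty$.

If $\xi$ is $L$-Lipschitz near $\bar b$ and $\rho$ is small, then $\|w^k\|\le L(\rho+1/k)$, whence $\gamma\le L$. □

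## 4 Strict Solutions in the Finite Case

We call $x\in\mathcal F(b)$ a *strict solution* of $\pi(b)$ if

$$\{t\in T\mid a_t'x-b_t<\tau\}\ \text{ is balanced for every }\tau>0.$$

The definition applies to any compact $T$. We study it under the condition

$$c\in\operatorname{int}\operatorname{cone}\{a_t,\ t\in T\}, \tag{8}$$

which says that $T$ is balanced and $V_T=\mathbb R^n$. Equivalently, no $z\ne0$ satisfies $Az\ge0$ and $c'z\le0$. For consistent $b$, it therefore holds exactly when $\mathcal F^*(b)$ is nonempty and bounded.

The next proof adapts the classical arguments for the nucleolus [13, 21].

**Proposition 3** *Let $T$ be finite and assume Eq. 8. For each consistent $b$ there is exactly one strict solution $x_T(b)$, and it is optimal.*

*Proof* The active set of a strict solution is a support, as one sees by taking $\tau$ small. Hence strict solutions are optimal.

For existence, arrange the slacks of each point of the compact set $\mathcal F^*(b)$ in nondecreasing order. Let $x$ maximize the resulting vector lexicographically, and let $s$ be its slack. Suppose that $E=\{t\mid s_t<\tau\}$ is not balanced for some $\tau>0$, and take $z$ violating Eq. 4 for $E$. For small $\eta>0$ the point $x+\eta z$ is feasible. Hence $c'z=0$, the point is optimal, and $A_Ez$ is nonnegative and nonzero. The slacks in $E$ remain below all the others, none of them decreases, and one increases. This contradicts the choice of $x$.

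For uniqueness, let $x\ne y$ be strict solutions, with slacks $s$ and $u$. These differ because $V_T=\mathbb R^n$. Put

$$\tau:=\min\{\min(s_t,u_t)\mid s_t\ne u_t\},$$

and assume by symmetry that $\tau=s_{t_0}<u_{t_0}$. Since $T$ is finite, $E:=\{t\mid s_t\le\tau\}$ is a support. On $E$ we have $u\ge s$, with strict inequality at $t_0$. Thus $c'y>c'x$, contradicting the optimality of $y$. □

The following estimate is the key step of the paper.

**Theorem 1** *Let $T$ be finite, assume Eq. 8, and put $\beta:=\beta(T)$. On the set of consistent parameters, $x_T$ is Lipschitz with constant $2n\alpha^{n-1}\beta^n$. If every support $E$ has $V_E=\mathbb R^n$, it is Lipschitz with constant $\beta$.*

*Proof* Consider a chain of supports $E_0\subsetneq E_1\subsetneq\dots\subsetneq E_k=T$. Associate with it the set of pairs $(b,x)$ whose slack is zero on $E_0$ and equals a constant $\tau_j$ on each $E_j\setminus E_{j-1}$, with $0\le\tau_1\le\dots\le\tau_k$.

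This set is a polyhedral cone contained in the graph of $x_T$, and the finitely many cones so obtained cover the graph. Their projections are closed convex sets covering the convex set of consistent parameters. Every segment of consistent parameters thus splits into finitely many segments, each lying in one projection. So it suffices to prove the estimate for a single chain.

Let $(h,z)$ be a multiple of the difference of two pairs in the same cone, with $\|h\|_\infty\le1$. There are scalars $\theta_j$ such that

$$a_t'z=h_t\quad(t\in E_0),\qquad a_t'z=h_t+\theta_j\quad(t\in E_j\setminus E_{j-1}). \tag{9}$$

Write $V_j:=V_{E_j}$ and $d_j:=d(z,V_j^\perp)$, so that $d_k=\|z\|$. The first equation gives $d_0\le\beta$. This already proves the last assertion.

Fix $j\ge1$ and write $c=\sum_{t\in E_j}\lambda_ta_t$ with all $\lambda_t>0$. Rescale the coefficients on $E_j\setminus E_{j-1}$ to weights $\omega_t$ with sum one, and let

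$$v:=\sum_{t\in E_j\setminus E_{j-1}}\omega_ta_t.$$

Since $E_{j-1}$ is also a support, $c\in V_{j-1}$, and therefore $v\in V_{j-1}$. As $\|v\|_*\le\alpha$, Eq. 5 gives $|v'z|\le\alpha d_{j-1}$. Averaging Eq. 9 with the weights $\omega_t$ yields

$$|\theta_j|\le1+\alpha d_{j-1}.$$

Thus $|a_t'z|\le2+\alpha d_{j-1}$ on $E_j\setminus E_{j-1}$. The same bound holds on $E_{j-1}$ by Eq. 5. Since $\kappa(E_j)\le\beta$, we obtain

$$d_j\le\beta(2+\alpha d_{j-1}). \tag{10}$$

With $V_{-1}:=\{0\}$ and $d_{-1}:=0$, Eq. 10 also holds for $j=0$. We need it only when $V_j\ne V_{j-1}$, because otherwise $d_j=d_{j-1}$. The subspace grows at most $n$ times, and $\alpha\beta\ge1$. Hence

$$\|z\|\le2\beta\sum_{i=0}^{n-1}(\alpha\beta)^i\le2n\alpha^{n-1}\beta^n.\qquad\square$$

**Remark 1** No such estimate holds for the whole optimal set. In Example 1(ii), keep only the indices $-1,0,\eta$, with $0<\eta\le1$. The left endpoint of the optimal segment moves at rate $1/\eta$ with respect to $b_\eta$, although $\alpha$ and $\beta$ are at most $2$.

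## 5 The Characterization in the Semi-Infinite Case

We return to an arbitrary compact metric $T$. Under Eq. 8, Lemma 1(c) shows that the sets $S_r$ of a grid sequence eventually satisfy Eq. 8 as well. For consistent $b$, we write $x_{S_r}(b)$ for the strict solution of the problem restricted to $S_r$.

**Lemma 4** *Assume Eq. 8, let $b$ be consistent, and let $(S_r)$ be a grid sequence. The sequence $x^r:=x_{S_r}(b)$ is bounded, and each of its cluster points is an optimal strict solution of $\pi(b)$.*

*Proof* We have $c'x^r\le c'y$ for all $y\in\mathcal F(b)$. If $\|x^r\|\to\infty$ along a subsequence, a cluster point $z$ of $x^r/\|x^r\|$ satisfies $Az\ge0$ and $c'z\le0$, contrary to Eq. 8. So $(x^r)$ is bounded, and its cluster points are feasible and optimal.

Suppose that $x^r\to x$ along a subsequence. Let $s^r$ and $s$ be the corresponding slacks on $T$, and put $\delta_r:=\|s^r-s\|_\infty$, which tends to zero. Given $\tau>0$, the sets $\{t\in S_r\mid s_t^r<\tau-\delta_r\}$ are balanced for large $r$. Their union is a dense subset of $\{t\mid s_t<\tau\}$, which is therefore balanced by Lemma 1(a). □

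We first settle the global problem.

**Theorem 2** *Assume Eq. 8. The following are equivalent:*

(a) *$\mathcal F^*$ has a continuous selection on the set of all consistent parameters;*

(b) *$\beta(T)<\infty$;*

(c) *each consistent $b$ has a unique strict solution $x_T(b)$, and $x_T$ is a Lipschitz selection of $\mathcal F^*$.*

*In this case $x_{S_r}(b)\to x_T(b)$ for every grid sequence, and $L:=2n\alpha^{n-1}\beta(T)^n$ is a Lipschitz constant for $x_T$. No selection has a Lipschitz constant smaller than $\beta(T)$.*

*Proof* Clearly (c) implies (a). At $\bar b=0$ and $\bar x=0$ all indices are active, so $\bar\beta=\beta(T)$. Proposition 1 and Lemma 3 then give (a)⇒(b) and the last assertion.

Assume (b), and fix a grid sequence and a consistent $b$. By Theorem 1, $x_{S_r}$ is $L$-Lipschitz for large $r$. Let $x$ be any strict solution of $\pi(b)$, with slack $s$, and let $\delta>0$.

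The sets $\{t\mid s_t<k\delta\}$, $k=1,2,\dots$, are open and balanced, and only finitely many of them are distinct. By Lemma 1(c), their intersections with $S_r$ are all balanced for large $r$. Hence $x$ is the strict solution on $S_r$ for the right hand side

$$\tilde b_t:=a_t'x-\delta\lfloor s_t/\delta\rfloor,\qquad t\in S_r.$$

Since $|\tilde b_t-b_t|\le\delta$, we get $\|x-x_{S_r}(b)\|\le L\delta$ for large $r$. Thus $x_{S_r}(b)\to x$, and there is at most one strict solution. By Lemma 4, one exists and is optimal. Finally, $x_T$ is a pointwise limit of $L$-Lipschitz functions. □

We can now prove the main result, in which Eq. 8 is not assumed.

**Theorem 3** *Let $\bar x\in\mathcal F^*(\bar b)$. The following are equivalent:*

(a) *$\mathcal F^*$ has a local selection at $(\bar b,\bar x)$ which is continuous on a neighborhood of $\bar b$;*

(b) *$\mathcal F^*$ has a Lipschitz local selection at $(\bar b,\bar x)$;*

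(c) *$\bar b$ satisfies the Slater condition, and* (R) *and* (M) *hold at $\bar x$.*

*In this case $\mu$ is finite and*

$$\mu\le\operatorname{sel}\mathcal F^*(\bar b,\bar x)\le4n^2\alpha^{n-1}\mu^n.$$

*Proof* The implication (b)⇒(a) is trivial. Propositions 1 and 2 give (a)⇒(c) and the lower bound. Assume (c), so that $\mu<\infty$ by Lemma 3. We construct a selection in three steps and then estimate its modulus.

*Step 1: choice of a subproblem.* Given $\eta>0$, take $z\in W^\perp$ with $\|z\|\le\gamma+\eta$ and $a_t'z>1$ on $T^\circ$. If $T^\circ=\emptyset$, take $z=0$. The compact sets $T_\varepsilon\cap\operatorname{cl}I$ decrease to $T^\circ$. So, for all sufficiently small $\varepsilon\in(0,\varepsilon_0]$,

$$\beta(T_\varepsilon)<\infty\qquad\text{and}\qquad a_t'z\ge1\ \text{ on }T_\varepsilon\cap I.$$

Fix such an $\varepsilon$ and put

$$O:=\{t\mid\bar s_t<\varepsilon,\ a_t\in W\}=\{t\mid\bar s_t<\varepsilon,\ a_t'z<1\},\qquad U:=\operatorname{cl}O.$$

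The set $O$ is open, and $U\subset T_\varepsilon$. By Eq. 6, both sets are balanced and have span $W$.

*Step 2: solution of the subproblem.* Let $m:=\dim W$, and suppose first that $m\ge1$. The problem with constraints indexed by $U$ is well defined on $X:=\mathbb R^n/W^\perp$, and it satisfies Eq. 8 there. With the quotient norm, the numbers $\|a_t\|_*$ for $t\in U$ and $\kappa(E)$ for $E\subset U$ are unchanged. By the Slater condition, the subproblem is consistent for $b$ near $\bar b$. By Theorem 2, its strict solution $x_U(b)\in X$ is Lipschitz with constant $2m\alpha^{m-1}\beta(T_\varepsilon)^m$.

By Eq. 6 and Lemma 2(a), the class $[\bar x]$ is the only solution of the subproblem for $\bar b[\bar x,\delta]$ when $0<\delta<\varepsilon$. Letting $\delta\downarrow0$ gives $x_U(\bar b)=[\bar x]$.

Lift the vectors of an Auerbach basis of $X$ to unit vectors of $\mathbb R^n$. This gives a linear right inverse $J$ of the quotient map with $\|J\|\le m$. Then

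$$y(b):=\bar x+J\big(x_U(b)-[\bar x]\big)$$

solves the subproblem in $\mathbb R^n$, satisfies $y(\bar b)=\bar x$, and has Lipschitz constant

$$\Lambda_\varepsilon:=2m^2\alpha^{m-1}\beta(T_\varepsilon)^m.$$

If $m=0$, then $c=0$ and $a_t=0$ on $U$, and we take $y(b):=\bar x$ and $\Lambda_\varepsilon:=0$.

*Step 3: the remaining constraints.* Define

$$\xi(b):=y(b)+(1+\alpha\Lambda_\varepsilon)\|b-\bar b\|_\infty\,z.$$

Since $z\in W^\perp$, the point $\xi(b)$ still solves the subproblem. For $t\in T_\varepsilon\cap I$,

$$a_t'\xi(b)\ge\bar b_t-\alpha\Lambda_\varepsilon\|b-\bar b\|_\infty+(1+\alpha\Lambda_\varepsilon)\|b-\bar b\|_\infty\ge b_t.$$

All other indices outside $U$ have $\bar s_t\ge\varepsilon$, so their constraints hold at $\xi(b)$ for $b$ near $\bar b$. Thus $\xi(b)$ is feasible for $\pi(b)$ and optimal for a relaxation of it. Hence $\xi$ is a local selection with Lipschitz constant $\Lambda_\varepsilon+(1+\alpha\Lambda_\varepsilon)\|z\|$. This proves (b).

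*Step 4: the upper bound.* Letting $\varepsilon$ and $\eta$ tend to zero gives

$$\operatorname{sel}\mathcal F^*(\bar b,\bar x)\le\Lambda+(1+\alpha\Lambda)\gamma,$$

where $\Lambda:=2m^2\alpha^{m-1}\bar\beta^m$ if $m\ge1$, and $\Lambda:=0$ otherwise. The right hand side vanishes if $\mu=0$, so assume $\alpha\mu\ge1$. If $m=n$, then $\gamma=0$ and it is at most $2n^2\alpha^{n-1}\mu^n$. If $m<n$, it is at most

$$(4m^2+1)\,\mu(\alpha\mu)^m\le4n^2\alpha^{n-1}\mu^n.\qquad\square$$

If the optimal set is bounded and the value of the selection at $\bar b$ is not prescribed, condition (M) can be dropped.

**Corollary 1** *Assume that $\bar b$ satisfies the Slater condition and that $\mathcal F^*(\bar b)$ is nonempty and bounded. The following are equivalent:*

(a) *$\mathcal F^*$ has a continuous selection on some neighborhood of $\bar b$;*

(b) *$\mathcal F^*$ has a Lipschitz selection on some neighborhood of $\bar b$;*

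(c) (R) *holds at every point of $\mathcal F^*(\bar b)$.*

*Proof* In view of Proposition 1, only (c)⇒(b) needs proof. Equation 8 holds, so Lemma 4 provides an optimal strict solution $\bar x$. For this point, the open set $\{t\mid\bar s_t<\varepsilon_0\}$ is balanced. By Lemma 1(b), its span is contained in $W$, so it does not meet $I$. Hence $T^\circ=\emptyset$, condition (M) holds, and Theorem 3 applies. □

## 6 A Sufficient Condition for the Exact Modulus

The lower bound in Theorem 3 is exact when Nürnberger's condition holds on a dense set of nearly active indices, in the following sense.

**(N)** *There are a dense set $T'\subset T$ and $\varepsilon>0$ such that $V_E=\mathbb R^n$ for every support $E\subset T'\cap T_\varepsilon$.*

**Theorem 4** *Assume the equivalent conditions of Theorem 3 and* (N). *Then $W=\mathbb R^n$ and*

$$\operatorname{sel}\mathcal F^*(\bar b,\bar x)=\mu=\sup_{E\in\mathcal E}\kappa(E).$$

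*Proof* Use the construction in Theorem 3, with $\varepsilon$ small enough for (N). Since $O$ is open, $T'\cap O$ is dense in $U$. By Lemma 1 it is balanced and contains a support, which spans $\mathbb R^n$ by (N). Therefore $W=\mathbb R^n$, $\gamma=0$, and the selection constructed is $x_U$ itself.

Choose a grid sequence for $U$ inside $T'\cap O$. By the last assertion of Theorem 1, the corresponding strict solutions are $\beta(T_\varepsilon)$-Lipschitz. By Theorem 2, so is their limit $x_U$. Letting $\varepsilon\downarrow0$ gives $\operatorname{sel}\mathcal F^*(\bar b,\bar x)\le\bar\beta$. Theorem 3 and Lemma 3 complete the proof. □

For instance, in Example 1(ii) we may take $T'=T\setminus\{0\}$, and the selection modulus at $(1,0)'$ equals $2$.

**Remark 2** Suppose that the problem is strongly Lipschitz stable. The Slater condition bounds the multipliers along any KKT sequence, so $c\in\operatorname{cone}\{a_t,\ t\in E\}$ for each $E\in\mathcal E$. By Carathéodory's theorem and Nürnberger's condition, $E$ contains one of the bases $D$ in Eq. 2, and $\kappa(E)\le\|A_D^{-1}\|$. Conversely, each such $D$ belongs to $\mathcal E$. Since all limits span $\mathbb R^n$, Lemma 1(b) and compactness give (N) with $T'=T$. Thus the formula of Theorem 4 reduces to Eq. 2, and hypothesis (H) of [4] is not needed.

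In general, the exponent in the upper bound cannot be lowered.

**Example 2** Let $n\ge2$ and $B\ge1$, and give $\mathbb R^n$ the maximum norm. With $e_1,\dots,e_n$ the unit vectors, take $c=e_1$ and the $2n-1$ coefficient vectors

$$u_1=\frac{e_1}{B},\qquad u_j=\frac{e_j}{B}-e_{j-1},\qquad v_j=2e_{j-1}-\frac{e_j}{B}\qquad(2\le j\le n).$$

Let $\bar b=0$ and $\bar x=0$. Then $\alpha\le3$, and $x_j=(3B/2)^j$ defines a Slater point. The multipliers $p_j$ of $u_j$ and $q_j$ of $v_j$ satisfy

$$p_1/B+2q_2-p_2=1,\qquad(q_j-p_j)/B=2q_{j+1}-p_{j+1}\quad(2\le j\le n),$$

where $p_{n+1}=q_{n+1}=0$.

The support $\{u_1\}$ has $\kappa=B$. Any other support $E$ has a largest subscript $k\ge2$, and every such $k$ occurs. The equations give $p_k=q_k>0$ and, by downward induction, $q_j>p_j$ for $2\le j<k$. So $E$ contains $u_k,v_2,\dots,v_k$.

If $\|A_Ex\|_\infty\le1$, the identity $u_k+v_k=e_{k-1}$ gives $|x_{k-1}|\le2$. It follows that $|x_k|\le3B$ and, using the vectors $v_j$, that $|x_j|\le2$ for all $j<k$. Hence $V_E=\operatorname{span}\{e_1,\dots,e_k\}$ and $\kappa(E)\le3B$. Consequently $W=\mathbb R^n$ and $B\le\mu\le3B$.

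Now raise the right hand side of the constraint $u_1$ to $\rho>0$. Every feasible point then has $x_n\ge\rho B^n$. Therefore

$$\operatorname{sel}\mathcal F^*(0,0)\ge B^n\ge(\mu/3)^n,$$

and $\mu$ is arbitrarily large while $\alpha\le3$.

## 7 Application to Chebyshev Approximation

Let $Q$ be a compact metric space and $G$ a finite-dimensional subspace of $C(Q):=C(Q,\mathbb R)$. Let $P(f)$ be the set of best uniform approximations to $f$ from $G$. Consider the problem in the variable $(g,\rho)\in G\times\mathbb R$, with the maximum norm,

$$\operatorname{Inf}\ \rho\quad\text{s.t.}\quad\sigma g(q)+\rho\ge b(q,\sigma),\qquad(q,\sigma)\in T:=Q\times\{-1,1\}.$$

It always satisfies the Slater condition. For $b^f(q,\sigma):=\sigma f(q)$, its optimal set is the nonempty bounded set $P(f)\times\{d(f,G)\}$.

Given disjoint closed sets $Q_+,Q_-\subset Q$, call a nonempty finite set $Z\subset Q_+\cup Q_-$ *extremal* if $G$ is annihilated by a measure on $Z$ with positive weights on $Z\cap Q_+$ and negative weights on $Z\cap Q_-$.

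**Theorem 5** *The following are equivalent:*

(a) *$P$ has a continuous selection on $C(Q)$;*

(b) *$P$ has a continuous selection on $C(Q)$ which is locally Lipschitz on $C(Q)\setminus G$;*

(c) *for every pair of disjoint closed sets $Q_+,Q_-$ there is a constant $K$ such that, for every extremal set $Z$, each $g\in G$ agrees on $Z$ with some $h\in G$ satisfying $\|h\|_\infty\le K\max_Z|g|$.*

*Proof* Put $U:=(Q_+\times\{1\})\cup(Q_-\times\{-1\})$. Extremal sets $Z$ correspond exactly to supports $E\subset U$. Since the multipliers have sum one,

$$V_E^\perp=\{(g,0)\mid g=0\text{ on }Z\},$$

and $\|A_E(g,\rho)\|_\infty\le1$ implies $|\rho|\le1$ and $\max_Z|g|\le2$. Thus the least constant $K_Z$ that works for $Z$ satisfies $K_Z\le\kappa(E)\le\max\{2K_Z,1\}$. So (c) says that $\beta(U)<\infty$ for all such sets $U$.

(a)⇒(c). We may assume that $U$ contains a support. Choose $f\in C(Q)$ with $|f|\le1$ and $f=\pm1$ on $Q_\pm$. The point $(0,1)$ is feasible for $b^f$, and $U$ is active there. By Lemma 2(a) this point is optimal, so $d(f,G)=1$.

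Let $p$ be a continuous selection of $P$, and put $e:=f-p(f)$. Choose a continuous $\varphi:Q\to[0,1]$ which equals $1$ where $e\ge1/2$ and $0$ where $e\le-1/2$. For $b\in C(T,\mathbb R)$, define

$$f_b:=\varphi\,b(\cdot,1)-(1-\varphi)\,b(\cdot,-1),\qquad\xi(b):=\big(p(f_b),\,d(f_b,G)\big).$$

Then $\xi$ is continuous, $f_{b^f}=f$, and $\xi(b)$ is optimal for $b^{f_b}$. The parameters $b$ and $b^{f_b}$ agree on $\{(q,\sigma)\mid\sigma e(q)\ge1/2\}$. Outside this set, the slack of $\xi(b^f)$ for $b^f$ exceeds $1/2$. For $b$ near $b^f$, the point $\xi(b)$ is therefore feasible for both parameters, with the same active set. By Lemma 2, $\xi(b)\in\mathcal F^*(b)$.

Proposition 1 and Lemma 3, applied at the solution $(0,1)$, now give $\beta(U)\le\bar\beta<\infty$.

(c)⇒(b). Let $f\notin G$, and let $(g,\rho)$ be optimal for $b^f$. At this point $T_{\rho/2}$ is a set $U$ of the above form, with $Q_\pm=\{q\mid\pm(f-g)(q)\ge\rho/2\}$. Hence (R) holds at every solution. By Corollary 1, $P$ has a Lipschitz selection near $f$.

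Since $P$ has convex values, we can glue these selections by a locally finite, locally Lipschitz partition of unity on $C(Q)\setminus G$. This gives a locally Lipschitz selection $p$ there. Set $p(g):=g$ on $G$. Continuity at points of $G$ follows from $\|p(f)-g\|_\infty\le2\|f-g\|_\infty$.

The implication (b)⇒(a) is trivial. □

A different intrinsic description of (a) is given in [15]. Theorem 5 shows that every subspace covered by that description has property (b). The points of $G$ must be excluded in (b): best approximation by polynomials of degree at most $k\ge1$ on an interval is not globally Lipschitz [7], and so, by homogeneity, it is not Lipschitz near zero.

**Example 3** Let $Q=[0,1]$, $G=\operatorname{span}\{q,\dots,q^k\}$ with $k\ge1$, and $f(q)=\cos(k\arccos(1-2q))$. Then $f(q_i)=(-1)^i$ at the extremal points $0=q_0<\dots<q_k=1$. All members of $G$ vanish at zero, so both $0$ and $f-1$ are best approximations.

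For $\bar b=b^f$ and $\bar x=(0,1)$, the active set is $D=\{(q_i,(-1)^i)\}_{i=0}^k$, and $A_D$ is nonsingular. For small $\varepsilon$, the set $T_\varepsilon$ consists of $k+1$ short disjoint intervals with alternating signs.

A support in $T_\varepsilon$ other than $\{(0,1)\}$ yields a nonzero measure on $(0,1]$ annihilating $G$. Such a measure changes sign at least $k$ times. The support therefore meets all the intervals and, for small $\varepsilon$, has full rank. Such supports exist: move $q_0$ slightly to the right in $D$. Thus (R) and (M) hold, and $\mathcal E$ consists of $D$ and its subset $\{(0,1)\}$. Condition (N) holds with $T'=(0,1]\times\{-1,1\}$. Theorem 4 gives

$$\operatorname{sel}\mathcal F^*(\bar b,\bar x)=\|A_D^{-1}\|.$$

On the other hand, $\mathcal F^*(\bar b[\bar x,\varepsilon])=\{\bar x\}$ for every $\varepsilon>0$, while $\mathcal F^*(\bar b)$ is a convex set with more than one point. So $\mathcal F^*$ is not lower semicontinuous at $\bar b$, and it has the Aubin property at no point over $\bar b$. The expression in Eq. 2 nevertheless gives the exact selection modulus.

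## 8 Conclusions and Open Problem

For continuous linear semi-infinite programs under right hand side perturbations, we have shown the following.

- Continuous and Lipschitz local selections exist under the same conditions, namely the Slater condition, (R) and (M) (Theorem 3).
- Under these conditions the selection modulus lies between $\mu$ and $4n^2\alpha^{n-1}\mu^n$. It equals $\mu$ under (N) (Theorem 4), and the exponent $n$ is sharp in general (Example 2).
- If the optimal sets are nonempty and bounded and some selection is continuous on all consistent parameters, then the strict solution is a Lipschitz selection. It is the limit of the strict solutions along any grid sequence (Theorem 2).
- For finite-dimensional Chebyshev approximation on a compact metric space, a continuous selection can always be replaced by one that is also locally Lipschitz off the subspace (Theorem 5).

We have not obtained an exact formula for the selection modulus when (N) fails. Example 2 shows that it can be far larger than every $\kappa(E)$, and the proof of Theorem 1 suggests that a formula would have to involve chains of supports. We leave this question open, also for finite $T$.
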